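\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sh}{\sigma_{\mathrm{h}}}
\newcommand{\so}{\sigma_{\mathrm{o}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
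\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On the Number of Linear Regions Learned by Shallow Univariate ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran, Vardi and Lee (2022) proved that gradient flow on a randomly initialized shallow univariate ReLU network, trained on labels from a teacher of width $r$, converges in direction with high probability to a classifier that has at most $32r+67$ linear regions and generalizes. We give a short proof of their theorem. The optimization part is a perceptron argument, and the count of linear regions follows from one identity together with the monotonicity of the derivative of the ReLU. The proof yields $26r+53$ regions, under weaker conditions on the width and on both initialization scales.
\end{abstract}

\section{Introduction}

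A wide neural network can fit its training data in many ways, and most of them predict poorly. To explain why training succeeds, one has to show both that the algorithm fits the data and that the fit it selects is simple. \citet{svl} did both for gradient flow (GF) on depth-$2$ ReLU classifiers with one input. If the labels come from a network of width $r$, then with high probability GF drives the loss to zero, and the limiting classifier has $O(r)$ linear regions however wide the trained network is.

In this paper we reprove their main theorem from three short lemmas. We keep their plan: show that the loss becomes small, apply the general theorem of \citet{ll} and \citet{jt} to obtain a KKT point of the margin problem, and count the linear regions of such a point. Like them, we quote that general theorem without proof. It takes small loss as a hypothesis and says nothing about linear regions. The two steps on either side of it make up nearly all of the original proof, and we prove both from scratch.

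Section~\ref{sec:prelim} gives the setting and the theorem. Sections~\ref{sec:opt}, \ref{sec:bias} and~\ref{sec:gen} treat optimization, implicit bias and generalization in turn. The proofs that are only outlined there appear in full in the appendices.

\subsection*{Our contributions}

\begin{itemize}
\item We obtain small loss from two facts: the initial features separate the sample with a large margin (Lemma~\ref{lem:margin}), and a large margin forces small loss within unit time (Lemma~\ref{lem:perceptron}). The original argument uses a five-part separability condition, builds descent directions case by case by inverting activation matrices, keeps breakpoints from crossing sample points, and combines a local Polyak--{\L}ojasiewicz inequality with a bound on the initial loss. None of these steps is needed here.

\item We count linear regions using a single statement: at a KKT point, any three convex kinks enclose a positive example on the margin, and any three concave kinks enclose a negative one (Lemma~\ref{lem:three}). This lemma and a brief count replace nine lemmas of the original proof, along with its separate cases for the label, the orientation of the neurons and the sign of the inputs.

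\item The resulting theorem (Theorem~\ref{thm:main}) contains the original one. The required width scales with $R^2$ instead of $R^4$, where $R$ bounds the inputs. The scale of the hidden layer need not grow with the width, and the scale of the output layer need not shrink as that of the hidden layer grows.
\end{itemize}

\subsection*{Related work}

\paragraph{Implicit bias in univariate networks.}
The closest work is \citet{svl}, which contains the only proof of the theorem that we know of. Its analysis of KKT points was later applied to tempered overfitting \citep{kys} and to privacy attacks \citep{svs}. We take from it the idea of comparing the stationarity equations of two neurons of the same orientation after dividing by their output weights. Our Lemma~\ref{lem:three} joins two of its observations: there are at most two breakpoints between consecutive examples on the margin (Lemma~E.1 there), and at most two concave kinks along a run of positive examples on one side of the origin (Lemma~E.2). What we add is the identity~(\ref{eq:key}), which gives the position, the label and the margin of an example all at once.

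Sharper counts are known under stronger hypotheses. \citet{bf} showed that penalizing the biases makes minimal-norm solutions sparse. Under a mild condition on the data, \citet{drabik} showed that the number of regions equals the number of label switches for global minimizers, and for all KKT points if a free skip connection is added. They also exhibit suboptimal KKT points when there is no skip connection. These results therefore do not cover the limits of GF considered here.

\paragraph{Perceptron arguments for neural networks.}
Lemma~\ref{lem:perceptron} is a continuous-time form of the argument of \citet{novikoff}. Such arguments were applied to two-layer networks by \citet{bgms}, and, under a margin condition at initialization, by \citet{jtpoly} and \citet{telgarsky}. That a large initialization keeps the features nearly fixed is the lazy training principle of \citet{cob}, on which \citet{svl} also rely. Our version tracks the margin of the output layer only, so changes of activation pattern play no role in it.

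\section{Preliminaries and main result}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $\log$ for the natural logarithm. We set $\sign(z)=1$ for $z>0$ and $\sign(z)=-1$ for $z\le0$.

\paragraph{Neural networks.}
Let $\sigma(z)=\max\{0,z\}$. A network of width $k$ is a function
\[
\cn_\btheta(x)=\sum_{j\in[k]}v_j\,\sigma(w_jx+b_j),
\]
where $\btheta=(\bu,\bv)$ consists of the hidden weights $\bu_j=(w_j,b_j)$ and the output weights $v_j$. If $w_j\ne0$, the \emph{breakpoint} of neuron $j$ is $-b_j/w_j$. A \emph{kink} of a continuous piecewise affine function is a point where its slope changes, so the number of linear regions is one more than the number of kinks. The sign of such a function is monotone on each closed region. Hence a function with $P$ regions changes sign at most $P$ times.

\paragraph{Gradient flow.}
For a sample $(x_i,y_i)_{i\in[n]}$ with $y_i\in\{-1,1\}$, let
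\[
\cl(\btheta)=\frac1n\sum_{i\in[n]}\ell\bigl(y_i\cn_\btheta(x_i)\bigr),
\qquad\text{where }\ \ell(q)=e^{-q}\ \text{ or }\ \ell(q)=\log(1+e^{-q}).
\]
A GF trajectory is a locally absolutely continuous curve with $\dot\btheta(t)\in-\partial^\circ\cl(\btheta(t))$ for almost every $t\ge0$, where $\partial^\circ$ is the Clarke subdifferential (Appendix~\ref{app:clarke}). It \emph{converges in direction} to $\btheta^*$ if $\btheta(t)/\norm{\btheta(t)}\to\btheta^*/\norm{\btheta^*}$. Our claims about GF hold for every trajectory from the given initial point.

\subsection{Assumptions}

The two assumptions are those of \citet{svl}.

\begin{assumption}[Initialization]\label{asm:init}
The coordinates of $\btheta(0)$ are independent centered Gaussians. The $w_j$ and $b_j$ have variance $\sh^2$, and the $v_j$ have variance $\so^2$.
\end{assumption}

\begin{assumption}[Data]\label{asm:data}
The inputs $x_i$ are drawn independently from a distribution $\cd$ on $[-R,R]$, where $R\ge1$, whose density is at most $C$. The labels are $y_i=\sign(\cn^*(x_i))$ for a teacher network $\cn^*$ of width $r\ge1$. Among the maximal subintervals of $[-R,R]$ on which $\sign(\cn^*)$ is constant, the shortest has length $\rho>0$.
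\end{assumption}

It follows that $\rho\le2R$, that $2RC\ge1$, and that the teacher changes sign at most $r+1$ times.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let Assumptions~\ref{asm:init} and~\ref{asm:data} hold, let $\varepsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
n\ge C_0\cdot\frac{r\log(1/\varepsilon)+\log(2/\delta)}{\varepsilon}
\end{equation}
and
\begin{equation}\label{eq:hyp}
k\ge2400\cdot\frac{R^2\log(24r/\delta)}{\rho},\qquad
\sh\ge5120\cdot\frac{n^2CR^3\sqrt r}{\delta\rho},\qquad
\so\le\sqrt{\frac{\delta}{4k}}.
\end{equation}
Then, with probability at least $1-\delta$ over the initialization and the sample, $\cl(\btheta(t))\to0$ and GF converges in direction to a point $\btheta^*$ for which $\cn_{\btheta^*}$ has at most $26r+53$ linear regions and
\[
\pr_{x\sim\cd}\bigl[\sign(\cn_{\btheta^*}(x))\ne\sign(\cn^*(x))\bigr]\le\varepsilon.
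\]
\end{theorem}

We call the last probability the \emph{error} of $\btheta^*$. The theorem is assembled from its parts at the end of Section~\ref{sec:gen}.

\begin{remark}[The original statement]
The main theorem of \citet{svl} has the same conclusion with $32r+67$ regions. It assumes (\ref{eq:n}) and
\[
k\ge6144\cdot\frac{R^4\log(48r/\delta)}{\rho},\qquad
\sh\ge8400\cdot\frac{n^2CR^{3.5}\sqrt{rk}}{\delta\rho},\qquad
\so\le\frac{1}{4kR\sh\log(12k/\delta)}.
\]
These conditions imply (\ref{eq:hyp}). This is immediate for $k$ and $\sh$. Since $C/\rho\ge1/(4R^2)$, they also give $\sh\ge1/\delta$, and hence $\so\le\delta/(4k)\le\sqrt{\delta/(4k)}$.
\end{remark}

\section{A large initial margin leads to small loss}\label{sec:opt}

We first show that GF fits the sample.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{asm:init} and~\ref{asm:data} and the conditions (\ref{eq:hyp}) hold. With probability at least $1-3\delta/4$, there is a time $t_0\le1$ at which $\cl(\btheta(t_0))<(\log2)/n$.
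\end{theorem}

The proof is in Appendix~\ref{app:opt}. The signed distance to the teacher's decision boundary is a zigzag function that classifies correctly. Cutting off each of its corners between two nearby breakpoints turns it into a combination of the initial neurons, with coefficients of order $R/\sh$. The initial features therefore separate the sample with a margin proportional to $\sh$. While the loss is large, $\bv$ moves quickly in the separating direction. But $\norm{\bv}$ can only grow slowly, so the loss cannot stay large.

\section{The implicit bias towards few regions}\label{sec:bias}

We now describe the limit of GF once the loss is small.

\subsection{Background}

A \emph{KKT point} of the problem of minimizing $\frac12\norm{\btheta}^2$ subject to $y_i\cn_\btheta(x_i)\ge1$ for all $i$ is a feasible $\btheta$ of the form
\begin{equation}\label{eq:kkt}
\btheta=\sum_{i\in[n]}\lambda_iy_i\bg_i,\qquad \bg_i\in\partial^\circ_\btheta\,\cn_\btheta(x_i),
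\end{equation}
where $\lambda_i\ge0$, and $\lambda_i>0$ only if $\cn_\btheta(x_i)=y_i$. Our networks are locally Lipschitz, semialgebraic and $2$-homogeneous in $\btheta$, so the following general result applies to them.

\begin{theorem}[\citealp{ll,jt}]\label{thm:known}
For either loss, suppose that $\cl(\btheta(t_0))<\ell(0)/n$ at some time $t_0$. Then $\cl(\btheta(t))\to0$, and GF converges in direction to a KKT point.
\end{theorem}

Convergence of the direction is Theorem~3.1 of \citet{jt}. The other claims are Theorems~4.1 and~4.4 of \citet{ll}, whose Appendix~A covers the logistic loss. Note that $\ell(0)\ge\log2$ for both losses.

\subsection{Counting the regions of a KKT point}

\begin{theorem}\label{thm:regions}
Let $\btheta$ be a KKT point, of any width. An interval that does not contain sample points of both labels contains at most $26$ kinks of $\cn_\btheta$. In particular, if the labels are given by a teacher of width $r$, then $\cn_\btheta$ has at most $26r+53$ linear regions.
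\end{theorem}

The proof is in Appendix~\ref{app:regions}. Consider an interval with no negative example. Three concave kinks would enclose a negative example, so there are at most two. Three convex kinks enclose a point where $\cn_\btheta=1$. A convex function that takes the same value three times is flat in between, so there cannot be nine convex kinks in a row. This leaves at most $2+3\cdot8=26$ kinks.

\section{Few regions lead to a generalization bound}\label{sec:gen}

One could now quote a VC bound, as \citet{svl} do. The standard discretization argument is as short, so we give it instead.

\begin{corollary}\label{cor:gen}
Let Assumption~\ref{asm:data} hold, let $\varepsilon\in(0,1)$, and put $d=27r+54$. With probability at least $1-(9/\varepsilon)^de^{-n\varepsilon/3}$, every KKT point has error at most $\varepsilon$.
\end{corollary}

\begin{proof}
Cut the line into $M=\lceil2d/\varepsilon\rceil\le3d/\varepsilon$ intervals of equal $\cd$-mass, called cells. Let $\btheta$ be a KKT point. By Theorem~\ref{thm:regions}, there are at most $(26r+53)+(r+1)=d$ cells in which $\cn_\btheta$ or $\cn^*$ changes sign. Any other cell that contains a sample point is classified correctly throughout. So the error is at most $2d/M\le\varepsilon$ unless some $d$ cells contain no sample point. That event has probability at most
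\[
\binom Md\Bigl(1-\frac dM\Bigr)^n\le\Bigl(\frac{eM}{d}\Bigr)^de^{-nd/M}\le(9/\varepsilon)^de^{-n\varepsilon/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:opt}, \ref{thm:known} and~\ref{thm:regions}, with probability at least $1-3\delta/4$ the loss tends to zero and GF converges in direction to a KKT point with at most $26r+53$ regions. It remains to show that, with probability at least $1-\delta/4$, all KKT points have error at most $\varepsilon$.

Let $c>0$ be the universal constant of Appendix~\ref{app:edge}. If $\varepsilon\le1-c$, then $\log(9/\varepsilon)\le(1+3/c)\log(1/\varepsilon)$. For large enough $C_0$, (\ref{eq:n}) therefore gives $n\varepsilon/3\ge d\log(9/\varepsilon)+\log(4/\delta)$, and Corollary~\ref{cor:gen} applies. The degenerate range $\varepsilon>1-c$ is covered in Appendix~\ref{app:edge}.
\end{proof}

\appendix

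\section{The Clarke subdifferential of the network}\label{app:clarke}

For a locally Lipschitz function $F$, the set $\partial^\circ F(\btheta)$ is the convex hull of the limits of gradients of $F$ along sequences tending to $\btheta$. The sum and chain rules hold for it as inclusions \citep[Section~2.3]{clarke}. Write $\bx_i=(x_i,1)$. Then every $\bg_i\in\partial^\circ_\btheta\,\cn_\btheta(x_i)$ has components
\begin{equation}\label{eq:grad}
\sigma(\inner{\bu_j,\bx_i})\ \text{ with respect to }v_j,\qquad
v_j\sigma'_{ij}\bx_i\ \text{ with respect to }\bu_j.
\end{equation}
Here $\sigma'_{ij}\in[0,1]$ is a subgradient of $\sigma$ at $\inner{\bu_j,\bx_i}$, so it equals $1$ if that number is positive and $0$ if it is negative. Likewise, for almost every $t$, GF satisfies
\begin{equation}\label{eq:flow}
\dot\btheta=\sum_{i\in[n]}p_iy_i\bg_i,\qquad\text{where }\ p_i=\frac{|\ell'(q_i)|}{n},\quad q_i=y_i\cn_\btheta(x_i),
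\end{equation}
with vectors $\bg_i$ of the form (\ref{eq:grad}).

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Let $\bphi_t(x)=\bigl(\sigma(w_j(t)x+b_j(t))\bigr)_{j\in[k]}$ be the feature vector at time $t$, so that $\cn_{\btheta(t)}(x)=\inner{\bv(t),\bphi_t(x)}$. The first lemma uses two kinds of random events that also appear in \citet{svl}: breakpoints fall in $O(r)$ prescribed intervals, and the sample avoids the teacher's sign changes.

\begin{lemma}\label{lem:margin}
Under the hypotheses of Theorem~\ref{thm:opt}, with probability at least $1-\delta/2$ there is a unit vector $\ba\in\reals^k$ such that
\begin{equation}\label{eq:margin}
y_i\inner{\ba,\bphi_0(x_i)}\ge8nR\qquad\text{for all }i\in[n].
\end{equation}
\end{lemma}

\begin{proof}
\emph{The zigzag.}
Let $z_1<\dots<z_m$ be the points at which the teacher's label changes within $[-R,R]$. Put $z_0=-R-\rho$ and $Z=\{z_0,\ldots,z_m\}$. These points lie in $[-3R,R]$ and are at least $\rho$ apart, so $m\le4R/\rho$. Also $m\le r+1$. Define $h(x)=0$ for $x\le z_0$ and $h(x)=\pm\dist(x,Z)$ for $x\ge z_0$, where the sign flips exactly at $z_1,\ldots,z_m$ and agrees with the teacher's label on $[-R,R]$. Then $h$ is $1$-Lipschitz, and its only kinks are $\xi_0=z_0$ and the midpoints $\xi_\nu=(z_{\nu-1}+z_\nu)/2$ for $\nu\in[m]$.

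\emph{Breakpoints near its corners.}
Call $(\xi_\nu-\rho/4,\xi_\nu)$ and $(\xi_\nu,\xi_\nu+\rho/4)$ \emph{windows}. There are $2(m+1)\le6r$ windows. They are disjoint and lie in $[-4R,4R]$. Say that neuron $j$ \emph{hits} a window if, at initialization, its breakpoint lies in the window and $\frac1{4R}\le w_j/\sh\le\frac1{2R}$. For the standard Gaussian vector $(w_j,b_j)/\sh$, this event is a trapezoid of area
\[
\frac\rho4\int_{1/(4R)}^{1/(2R)}w\,dw=\frac{3\rho}{128R^2}.
\]
The trapezoid lies in $[0,\frac12]\times[-2,2]$, where the density is at least $e^{-17/8}/(2\pi)>1/53$. So the event has probability at least $\rho/(2400R^2)$, and all windows are hit except with probability $6r\exp(-k\rho/(2400R^2))\le\delta/4$.

\emph{Cutting the corners.}
Choose one neuron hitting each window. Let $I_\nu$ be the interval between the two chosen breakpoints around $\xi_\nu$, and let $f$ be obtained from $h$ by replacing it with its chord on each $I_\nu$. Then $f$ is $1$-Lipschitz, vanishes near $-\infty$, and has kinks only at chosen breakpoints. Hence
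\[
f(x)=\sum_{j\text{ chosen}}\frac{\eta_j}{w_j}\,\sigma(w_jx+b_j),
\]
where $\eta_j\in[-2,2]$ is the jump in the slope of $f$ at the breakpoint of neuron $j$. That is, $f=\inner{\ba',\bphi_0}$ with $\norm{\ba'}\le\sqrt{6r}\cdot8R/\sh\le20R\sqrt r/\sh$. The interval $I_0$ lies to the left of $-R$. On every other $I_\nu$, the function $h$ has constant sign and $|h|\ge\rho/4$, and its chord inherits both properties. Therefore
\[
y_if(x_i)\ge\min\{\rho/4,\ \dist(x_i,Z)\}\qquad\text{for all }i\in[n].
\]

\emph{The margin.}
Let $\gamma=\delta\rho/(32nCR)$, which is at most $\rho/4$. No input is within $\gamma$ of $z_0$, and the probability that some input is within $\gamma$ of one of $z_1,\ldots,z_m$ is at most $nm\cdot2\gamma C\le\delta/4$. Otherwise $y_if(x_i)\ge\gamma$ for all $i$, and $\ba=\ba'/\norm{\ba'}$ has margin at least
\[
\frac{\gamma}{\norm{\ba'}}\ge\frac{\delta\rho\,\sh}{640\,nCR^2\sqrt r}\ge8nR.\qedhere
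\]
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:perceptron}
Suppose that $R\ge1$, that $|x_i|\le R$ for all $i$, that $\norm{\bv(0)}\le1$, and that a unit vector $\ba$ satisfies (\ref{eq:margin}). Then $\cl(\btheta(t_0))<(\log2)/n$ for some $t_0\le1$.
\end{lemma}

\begin{proof}
Suppose instead that $\sum_i\ell(q_i)\ge\log2$ throughout $[0,1]$. Let $H(t)=\int_0^t\sum_ip_i$, which plays the role of the perceptron's number of mistakes. Both losses satisfy $1-e^{-\ell(q)}\le|\ell'(q)|\le e^{-q}$. The lower bound and the subadditivity of $z\mapsto1-e^{-z}$ on $[0,\infty)$ give $\dot H\ge1/(2n)$. So there is a time $T\le1$ with $H(T)=1/(2nR)$. We apply (\ref{eq:grad}) and (\ref{eq:flow}) three times on $[0,T]$.

First, the output weights stay small. Since $q|\ell'(q)|\le1$ for all real $q$,
\[
\frac{d}{dt}\norm{\bv}^2=2\sum_ip_iq_i\le2,\qquad\text{and so}\qquad\norm{\bv(t)}<2.
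\]
Second, the features move little. Since $\norm{\bx_i}\le\sqrt2R$, we have $\norm{\dot\bu}\le\sqrt2R\norm{\bv}\dot H$. As $\sigma$ is $1$-Lipschitz,
\[
\norm{\bphi_t(x_i)-\bphi_0(x_i)}\le\sqrt2R\,\norm{\bu(t)-\bu(0)}\le4R^2H(T)\le2nR.
\]
Third, $\ba$ therefore keeps a margin of at least $6nR$, and
\[
\frac{d}{dt}\inner{\ba,\bv}=\sum_ip_iy_i\inner{\ba,\bphi_t(x_i)}\ge6nR\,\dot H.
\]
Integrating gives $\inner{\ba,\bv(T)-\bv(0)}\ge3$, which contradicts $\norm{\bv(T)}+\norm{\bv(0)}<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Markov's inequality, $\pr[\norm{\bv(0)}>1]\le k\so^2\le\delta/4$. Now combine Lemmas~\ref{lem:margin} and~\ref{lem:perceptron}.
\end{proof}

\section{Proof of Theorem~\ref{thm:regions}}\label{app:regions}

Fix a KKT point $\btheta$. By (\ref{eq:kkt}) and (\ref{eq:grad}),
\begin{equation}\label{eq:stat}
\bu_j=v_j\sum_{i\in[n]}\lambda_iy_i\sigma'_{ij}\bx_i\qquad\text{for all }j\in[k].
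\end{equation}
Give a kink of $\cn_\btheta$ the sign $+1$ if the slope increases there, and $-1$ if it decreases.

\begin{lemma}\label{lem:three}
If $\beta_1<\beta_2<\beta_3$ are kinks of the same sign $s$, then some $x_i\in[\beta_1,\beta_3]$ satisfies $\cn_\btheta(x_i)=y_i=s$.
\end{lemma}

\begin{proof}
Neuron $j$ changes the slope by $v_j|w_j|$ at its breakpoint. So each of the three kinks is the breakpoint of a neuron with $sv_j>0$. Two of these three neurons, say $j$ and $j'$, satisfy $w_jw_{j'}>0$. Their breakpoints differ, so the vector
\[
\bDelta=\frac{\bu_j}{|v_j|}-\frac{\bu_{j'}}{|v_{j'}|}
\]
is nonzero. Substituting (\ref{eq:stat}) into one factor of $\inner{\bDelta,\bDelta}$ gives
\begin{equation}\label{eq:key}
0<\norm{\bDelta}^2=\sum_{i\in[n]}\lambda_i\cdot sy_i\cdot(\sigma'_{ij}-\sigma'_{ij'})\inner{\bDelta,\bx_i}.
\end{equation}
Now $\sigma'_{ij}$ and $\sigma'_{ij'}$ are subgradients of $\sigma$ at $\inner{\bu_j,\bx_i}/|v_j|$ and $\inner{\bu_{j'},\bx_i}/|v_{j'}|$, two numbers whose difference is $\inner{\bDelta,\bx_i}$. Subgradients of a convex function are monotone, so $(\sigma'_{ij}-\sigma'_{ij'})\inner{\bDelta,\bx_i}\ge0$ for every $i$.

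A positive term of (\ref{eq:key}) must therefore have $\lambda_i>0$, $y_i=s$ and $\sigma'_{ij}\ne\sigma'_{ij'}$. The first condition gives $\cn_\btheta(x_i)=y_i$. Since $w_j$ and $w_{j'}$ have the same sign, the last places $x_i$ in the closed interval between the two breakpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
No nine consecutive kinks $\beta_1<\dots<\beta_9$ have the same sign $s$. Otherwise $s\cn_\btheta$ would be convex on $[\beta_1,\beta_9]$, and by Lemma~\ref{lem:three} it would take the value $1$ in each of $[\beta_1,\beta_3]$, $[\beta_4,\beta_6]$ and $[\beta_7,\beta_9]$. It would then be constant on $[\beta_3,\beta_7]$, although $\beta_5$ is a kink.

Consider an interval containing no sample point of label $s$. By Lemma~\ref{lem:three} it contains at most two kinks of sign $s$. They split its other kinks into at most three runs of sign $-s$, each of length at most eight. So the interval contains at most $2+3\cdot8=26$ kinks.

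A teacher of width $r$ splits the line into at most $r+2$ intervals of constant label. This gives at most $26(r+2)+1=26r+53$ regions.
\end{proof}

\section{Error levels close to one}\label{app:edge}

This appendix is needed only to cover every $\varepsilon\in(0,1)$, as the original statement does. When $\varepsilon$ is close to $1$, condition (\ref{eq:n}) allows $n$ to be much smaller than $r$. A classifier with $O(r)$ regions can then fit the sample and still have error arbitrarily close to $1$. So neither Corollary~\ref{cor:gen} nor the VC argument of \citet{svl} covers this range. We use the local bound in Theorem~\ref{thm:regions} instead.

Let $\kappa=112^{-28}/e$ and $c=\kappa^2/8$, and suppose that $\varepsilon>1-c$. If $C_0\ge2/c$, then (\ref{eq:n}) gives $n\ge56$ and $e^{-cn}\le\delta/4$. Cut the line into $n$ cells of mass $1/n$. In each cell, choose a label that carries at least half of the mass, and split the points with that label into $28$ consecutive parts of mass at least $1/(56n)$ each. Call the cell \emph{good} if it contains one sample point in each part and no other sample point. This has probability at least
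\[
n(n-1)\cdots(n-27)\,(56n)^{-28}\,(1-1/n)^{n-28}\ge\kappa.
\]
Moving one sample point changes the number $G$ of good cells by at most $2$. The bounded differences inequality \citep{mcdiarmid} then gives $\pr[G\le\mathbb{E}G-\tau]\le e^{-\tau^2/(2n)}$ for all $\tau>0$. Hence $G\ge\kappa n/2$ except with probability $e^{-cn}\le\delta/4$.

In a good cell, the network of a KKT point has at most $26$ kinks, and so at most $27$ sign changes. Its sign is therefore constant on one of the $28$ parts. That sign is correct, because the part contains a sample point. Thus, with probability at least $1-\delta/4$, every KKT point has error at most $1-G/(56n)\le1-\kappa/112\le1-c<\varepsilon$.

\end{document}
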